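# Limits of Two-timescale Stochastic Approximation for Pricing and Replenishment under Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-period pricing and replenishment problem with lost sales and Poisson demand whose mean is linear in price. Zheng et al. (2024) solve it by two-timescale stochastic approximation, with a guarantee of local optimality. We ask how close the last iterate can come to the globally optimal inventory in a market of size $n$. Our lower bounds hold for all deterministic nonincreasing step sizes under explicit caps, from any start at least $n^{3/4}$ units from the optimum. Finding the optimal inventory then takes $\exp(n^{\Omega(1)})$ iterations. Even if the price is optimized exactly at every step, coming within $n^{\delta}$ units takes $\exp(n^{1/2-2\delta-o(1)})$ iterations for each $\delta\in(0,1/4)$. This last exponent is attained from starts within $2n^{3/4}$ units. The proof rests on a homogenization argument that is uniform over the step-size schedules.

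## 1. Introduction

A retailer who sets both price and inventory often revises the two at different rates. Zheng et al. (2024) model this with a stochastic gradient method in which the price moves quickly and the inventory slowly. They show that under Poisson demand the expected profit is concave in each decision but not jointly concave. They obtain convergence to a local optimum, and they bound the price tracking error by $O(\beta_k/\alpha_k)+O(\alpha_k^{1/2})$, where $\alpha_k$ and $\beta_k$ are the two step sizes.

Can a good schedule upgrade this to global convergence at a polynomial rate? There are reasons to hope so. (i) The problem has only two variables, and enumerating inventory levels solves it. (ii) Near the optimum, the barriers between local maxima vanish as the market grows. (iii) Decreasing step sizes act as an annealing schedule, and can be exponentially faster than small constant ones (Ozgul et al. 2026). Exhibiting a suboptimal local maximum therefore does not settle the question.

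We give a negative answer for every fixed cost structure with an interior optimum. Our results concern the last iterate under deterministic nonincreasing step sizes. The lower bounds assume a start at least $n^{3/4}$ units from the optimum. The contributions are as follows.

(i) We prove that the iteration of Zheng et al. needs $\exp(n^{\Omega(1)})$ steps to find the optimal inventory, for every schedule that satisfies two caps ensuring that the price tracks the inventory. The schedule may be tuned to the instance and the horizon. Under the tightest cap, the best distance reachable in polynomial time is $n^{1/4}$, up to logarithms.

(ii) We show that exact price optimization does not remove the obstacle. For inventory step sizes at most one and $n^4\le K\le\exp(\sqrt n/\log^3 n)$, the best distance after $K$ iterations is $n^{1/4}/\sqrt{\log K}$, up to a factor of order $\log\log K$. The upper bounds here and in (i) assume a start within $2n^{3/4}$ units.

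(iii) We prove a central limit theorem for the inventory that is uniform over these schedules. It remains valid when the waiting time between barrier crossings is exponential in a power of $n$.

## 2. Literature Review

We first discuss the inventory model, and then two lines of work on the limits of stochastic gradient methods.

### 2.1. Pricing and Inventory Control under Poisson Demand

Concavity or unimodality of the profit is known for several continuous demand models (Federgruen and Heching 1999, Lu and Simchi-Levi 2013). Schulte and Sachs (2020) develop a solution approach for Poisson demand and show that ignoring discreteness can be costly. The closest work is Zheng et al. (2024), from which we take the model, the separate concavity and the gradient estimators. We know of no earlier lower bound on the running time of their iteration.

### 2.2. Two-timescale Stochastic Approximation

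The convergence theory goes back to Borkar (1997). Konda and Tsitsiklis (2004) decouple linear recursions by a change of variables, and our corrected inventory uses the same idea. Recent lower bounds concern non-expansive maps (Sarkar and Aggarwal 2026), constant step sizes (Lamouri et al. 2026) and min-max games (Ha 2026). They establish polynomial rates on specially constructed instances. Our bound is superpolynomial and holds in a given inventory model.

### 2.3. Step-size Decay and Annealing

Hajek (1988) characterizes the cooling schedules that succeed on a fixed finite landscape. Azizian et al. (2025) give exponential estimates of the global convergence time of stochastic gradient descent with a constant step. Ozgul et al. (2026) show, under a spectral condition, that decaying steps achieve polynomial time on a class of block-separable functions. A constant-step lower bound thus need not extend to other schedules.

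Our mechanism was anticipated in physics. Shinomoto and Kabashima (1991) predicted a residual energy of order $1/\log(\text{time})$ for annealing on a parabola with equally spaced barriers; see also Stella et al. (2005). Their derivation uses a continuum approximation of a coarse-grained master equation, as Koh and Nishimori (2022) point out. We prove the corresponding lower bound for a discrete algorithm with discontinuous drift and state-dependent noise. The correctors in our proof come from periodic homogenization (Bensoussan et al. 1978), and the effective diffusivity is that of Lifson and Jackson (1962).

## 3. Pricing and Replenishment in a Large Market

In this section we describe the model, identify the shape of the profit near its maximum, and state the main results. Proofs not given in the text are in Appendix A.

### 3.1. Model Formulation

Demand is $d\sim \mathrm{Pois}(\lambda(p))$ with $\lambda(p)=n(\bar p-p)$. This is Assumption 2 of Zheng et al. (2024), written in terms of the market size $n$ and the choke price $\bar p$. With holding, shortage and ordering costs $h,b,c$, the expected profit is
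$$F(p,x)=\mathbb E\big[p\min(d,x)-h(x-d)^+-b(d-x)^+\big]-cx .$$

**Assumption 1.** The parameters $h,b\ge0$ and $0<c<\bar p$ are fixed. The price lies in a fixed compact interval of $[0,\bar p)$ whose interior contains $p^\circ=(\bar p+c)/2$. The inventory lies in $[0,\bar xn]$ for a fixed $\bar x>(\bar p-c)/2$.

**Table 1.** Notation ($\Phi$ and $\varphi$ are the standard normal distribution and density)

| Symbol | Meaning |
|---|---|
| $m=\lambda(p^\circ)$ | riskless demand, of order $n$ |
| $M=p+h+b$, $M^\circ=p^\circ+h+b$ | underage plus overage cost |
| $z=\Phi^{-1}((p^\circ+b-c)/M^\circ)$ | safety factor |
| $\zeta=\lambda-x+z\sqrt m$ | mismatch between mean demand and inventory |
| $\gamma=M^\circ\varphi(z)/\sqrt m$ | barrier scale, of order $n^{-1/2}$ |
| $s(x)=\{x\}-\tfrac12$ | centered fractional part |

All limits are taken as $n\to\infty$. The horizon, the step sizes and the initial point may depend on $n$ arbitrarily. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on the fixed parameters. "With high probability" means with probability tending to one.

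### 3.2. Properties of Objective Function

We use $\lambda$ in place of $p$ as a coordinate. Put $S=\mathbb E\min(d,x)$, $P=\mathbb P(d\le x)$ and $\pi=\mathbb P(d=\lfloor x\rfloor)$. Then $F=MS-b\lambda-(h+c)x$ and $S_\lambda=P-(1-\{x\})\pi$. Writing $F_x$ for the right derivative, we have
$$F_\lambda=MS_\lambda-b-S/n,\qquad F_x=p+b-c-MP .$$
For $x>0$, the derivative $S_\lambda$ is positive and nonincreasing in $\lambda$, so $F_\lambda$ is strictly decreasing in $\lambda$. Let $p^\star(x)$ be a best price for inventory $x$. The distribution function cancels when the two derivatives are added:
$$F_\lambda+F_x=\frac{2m-\lambda-S}{n}-M(1-\{x\})\pi. \tag{1}$$

**Lemma 1.** *Under Assumption 1, there is $x^c=m+O(\sqrt n)$ with the following property. If $|x-m|\le5n^{3/4}$ and $|\zeta|\le\sqrt n$, then, with $\ell=1+|x-m|/\sqrt n$,*
$$F_\lambda=M^\circ\big[\Phi(z-\zeta/\sqrt m)-\Phi(z)\big]+O(\ell/\sqrt n), \tag{2}$$
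$$F_\lambda+F_x=\gamma s(x)-\frac{2(x-x^c)}{n}+O\Big(\frac{\ell+|\zeta|}{n}\Big). \tag{3}$$
*For such $x$, the price $p^\star(x)$ satisfies $F_\lambda=0$ and $\zeta=O(\ell)$.*

**Proposition 1.** *Under Assumption 1 and for large $n$, there is a globally optimal integer inventory $x^*=x^c+O(1)$. Every integer $x$ with $|x-x^*|\le n\gamma/4-C$ gives a strict local maximum $(p^\star(x),x)$. If $r\to\infty$ and $r\le\sqrt n$, then $|x-x^*|\ge r$ implies $F(p,x)\le\max F-r^2/(2n)$ for all $p$.*

Near $x^*$, the optimized profit is thus a parabola with curvature of order $1/n$, with barriers of height of order $n^{-1/2}$ between consecutive integers.

### 3.3. Two-timescale Stochastic Approximation

The iteration of Zheng et al. (2024, Section 3.3.2), with projections $\Pi$ onto the feasible intervals, is
$$p_{k+1}=\Pi(p_k+\alpha_k\hat g_k),\qquad x_{k+1}=\Pi(x_k+\beta_k\hat h_k). \tag{4}$$
A fresh sample $d_k\sim\mathrm{Pois}(\lambda(p_k))$ is used in the estimators
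$$\hat g=\min(d,x)-n\big[p\min(d,x)-(h+b)(x-d)^+\big]\frac{d-\lambda}{\lambda}+bn,\qquad \hat h=p+b-c-M1_{\{d\le x\}} .$$
We also study *exact pricing*, in which the price update is replaced by $p_k=p^\star(x_k)$.

**Assumption 2.** The step sizes are positive, deterministic and nonincreasing, and one of the following holds.

(i) The iteration is (4), with $\alpha_0\le n^{-5/2-2\theta}$ for a fixed $\theta\in(0,1/4]$ and $\beta_k\le n^{3/2}\alpha_k$ for all $k$.

(ii) Pricing is exact and $\beta_0\le1$.

**Remark 1.** In units of mean demand the price step is $n^2\alpha_k$. The second cap in (i) therefore makes the price the faster variable, and it is much weaker than $\beta_k\le\alpha_k$. The first cap keeps the tracking error below one standard deviation of demand (Lemma 2). The caps do not prevent barrier crossing: in Theorem 2 the inventory passes $\Theta(\sqrt n)$ local maxima in polynomial time.

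### 3.4. Iteration Complexity

For a horizon $K\geq 1$, define
$$\Lambda=\log(nK),\qquad L=\begin{cases}n^{\theta}\Lambda^{-3/2}&\text{in case (i)},\\ n^{1/4}\Lambda^{-1/2}&\text{in case (ii)}.\end{cases}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $|x_0-x^*|\ge n^{3/4}$, and that $L/\log n\to\infty$. Then for every $r=o(L)$,*
$$\mathbb P\big(|x_K-x^*|\le r\big)\to0 .$$

In particular, rounding $x_K$ gives an optimal inventory with vanishing probability if $\log K\le n^{2\theta/3}/\log n$ in case (i), or if $\log K\le\sqrt n/\log^3n$ in case (ii). By contrast, enumeration needs $O(n)$ one-dimensional concave maximizations.

The next theorem shows that the distance $L$ is nearly attained in case (ii), and in case (i) for $\theta=1/4$ and a polynomial horizon.

**Theorem 2.** *Suppose that Assumption 1 holds and $|x_0-x^*|\le2n^{3/4}$.*

*(i) For iteration (4) with $\alpha_k=n^{-3}$, $\beta_k=n^{-3/2}$ and $K=\lceil n^4\rceil$, with high probability $|x_K-x^*|\le Cn^{1/4}\sqrt{\log n}$.*

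*(ii) For exact pricing with $K\ge n^4$ and $\log K=o(\sqrt n)$, there is a constant step size at most one for which, with high probability, $|x_K-x^*|\le CL\log\Lambda$.*

Fix $\delta\in(0,1/4)$ and a start covered by both theorems. Under Assumption 2(ii), the horizon needed to end within $n^\delta$ of $x^*$ with probability one half is then $\exp(n^{1/2-2\delta+o(1)})$.

For the usual power-law schedules, running longer does not help.

**Corollary 1.** *Let $\alpha_k=\alpha_0(1+k/k_0)^{-\theta_1}$ and $\beta_k=\beta_0(1+k/k_0)^{-\theta_2}$, with fixed $1/2<\theta_1<\theta_2\le1$ and $1\le k_0\le n^{O(1)}$. If Assumptions 1 and 2(i) hold and $|x_0-x^*|\ge n^{3/4}$, then with high probability*
$$\liminf_{k\to\infty}|x_k-x^*|\ge n^\theta/\log^2n .$$

**Remark 2.** In case (i), Theorem 1 and Proposition 1 give a profit gap of at least $n^{2\theta-1}/(2\log^4n)$ with high probability at every polynomial horizon. This gap is small in absolute terms. However, it rules out any bound of the form $n^{O(1)}K^{-\delta}$ on the expected gap for these schedules and starts. The polynomial rate that Zheng et al. obtain for price tracking therefore cannot be extended to the profit with constants polynomial in $n$.

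## 4. Theoretical Analysis

The proof of Theorem 1 divides the run at a critical step size. Below that size, no barrier near $x^*$ is crossed within $K$ steps. Above it, the pull toward $x^*$ is too weak to matter over distances much smaller than $L$, and the inventory diffuses.

Throughout this section, Assumptions 1 and 2 hold and $L\to\infty$. We write $t_k=x_k-x^*$, and $\mathbb E_k$ is the expectation given the history before $d_k$ is drawn.

### 4.1. Price Tracking and Corrected Inventory

In case (i), put $a_k=n^2\alpha_k$, $\rho_k=\beta_k/a_k\le n^{-1/2}$ and $\hat G=-\hat g/n$. Then $\lambda_{k+1}$ is the projection of $\lambda_k+a_k\hat G_k$, where
$$\hat G=\frac{px}{\lambda}(d-\lambda)-M(x-d)^+\frac{d-\lambda}{\lambda}-b-\frac{\min(d,x)}{n},\qquad \mathbb E\hat G=F_\lambda. \tag{5}$$
On the whole feasible set, $|\hat G|\le C(1+|d-\lambda|)$ and $|\hat h|\le C$.

In this case we replace $d_k$ by $\lfloor\lambda_k\rfloor$ whenever $k<K$ and $|d_k-\lambda_k|>n^{2/3}$. Since $\Lambda\le n^{1/6}$, the Poisson tail bound shows that the path changes with probability at most $2Ke^{-\kappa n^{1/3}}=o(1)$. The first and second moments of the estimators change by $O(n^{-10})$, which is absorbed in the errors below. After this replacement $|\hat G_k|\le Cn^{2/3}$, and $\hat G_k$ is conditionally sub-Gaussian with variance proxy $Cn$.

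**Table 2.** Quantities used in the proof ($C_0$ is a large constant)

| | Case (i) | Case (ii) |
|---|---|---|
| corrected inventory $y_k$ | $x_k+\rho_k\zeta_k$ | $x_k$ |
| increment $\Delta_k$ | $\beta_k(\hat G_k+(1-\rho_k)\hat h_k)$ | $\beta_k\hat h_k$ |
| noise level $\sigma^2$ | $(p^\circ)^2m$ | $(M^\circ)^2\Phi(z)(1-\Phi(z))$ |
| tracking width $w$ | $C_0n^{1/2-\theta}\sqrt\Lambda$ | $1$ |

In both cases,
$$\Lambda w/\sqrt n=O(1/L),\qquad \Lambda L/\sqrt n\le1/L. \tag{6}$$
Let $\mathcal E$ be the event that, for all $0\le j<j'\le K$,
$$\Big|\sum(\Delta_k-\mathbb E_k\Delta_k)\Big|\le C\sigma\Big(\Lambda\sum\beta_k^2\Big)^{1/2},\qquad \Big|\sum a_k(\hat G_k-\mathbb E_k\hat G_k)\Big|\le C\Big(n\Lambda\sum a_k^2\Big)^{1/2}. \tag{7}$$
The sums run over $j\le k<j'$, and the second inequality is required only in case (i). Azuma's inequality for sub-Gaussian increments and a union bound give $\mathbb P(\mathcal E)\to1$ for large $C$.

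Call step $k$ *good* if $|t_k|\le4n^{3/4}$ and, in case (i), $|\zeta_k|\le3w$.

**Lemma 2.** *In case (i), there is $T=o(n^{5/4})$ such that the following holds on $\mathcal E$. If $|t_i|\le4n^{3/4}$ for $j\le i\le k$, where $k\le K$, and $\sum_{i=j}^{k-1}a_i\ge T$, then step $k$ is good. In both cases, if $|t_0|\ge n^{3/4}$, then on $\mathcal E$ every step $k\le K$ with $|t_k|\le n^{3/4}/2$ is good.*

Define the inverse temperature, the one-step variance and the restoring coefficient by
$$H_k=\frac{\gamma}{\sigma^2\beta_k},\qquad \tau_k=\sigma^2\beta_k^2,\qquad \nu_k=\frac{2H_k}{n\gamma}\asymp\frac{H_k}{\sqrt n}.$$
The sequence $H_k$ is nondecreasing. Fix $\bar H$ with $1\le\bar H=O(\Lambda)$, and put $\varepsilon=C\bar Hw/\sqrt n$ with $C$ large. By (6), $\varepsilon=O(1/L)$.

**Lemma 3.** *At every good step, $|y_k-x_k|\le3w/\sqrt n$, $|\Delta_k|\le C$ and $y_{k+1}=y_k+\Delta_k+J_k$, where*
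$$\sum_{\text{good }k<j}|J_k|\le\frac{8w}{\sqrt n}\log\frac1{\beta_j}, \tag{8}$$
$$\mathbb E_k\Delta_k=\beta_k\Big[\gamma s(x_k)-\frac{2t_k}{n}+O\Big(\frac wn+\frac{|t_k|}{n^{3/2}}\Big)\Big],\qquad \mathbb E_k\Delta_k^2=\tau_k\Big[1+O\Big(\frac w{\sqrt n}+\frac{|t_k|}n\Big)\Big]. \tag{9}$$
*If also $H_k\le\bar H$, then $H_k|y_k-x_k|\le\varepsilon$ and $H_k(1+H_k)|\Delta_k|\le\varepsilon$.*

The cancellation in (1) is essential here. The price error changes $F_x$ by up to order $w/\sqrt n$, which in case (i) is much larger than $\gamma$. It changes $F_\lambda+F_x$ by only $O(w/n)$.

### 4.2. Homogenization under Decreasing Step Sizes

Let $\|y\|$ be the distance from $y$ to the integers. For $0\le H\le\bar H$, define even $1$-periodic functions, each with unit integral over a period, by
$$u(y)\propto e^{-Hs(y)^2},\qquad v(y)\propto e^{-H(1/4-s(y)^2)},\qquad \omega(y)\propto e^{-H\|y\|/\varepsilon},\qquad q=\tfrac12(1+\omega).$$
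Let $U,V,Q$ be the primitives of $u,v,q$ that vanish at zero. Each differs from $y$ by at most one. The product $D=uv$ does not depend on $y$ and satisfies $e^{-H/4}\le D\le1$.

Each of $u,v,\omega$ has the form $e^{-H\psi}/Z(H)$, where $\psi$ is Lipschitz with minimum zero. Hence $Z(H)\ge\kappa/(1+H\operatorname{Lip}\psi)$, and in particular $u,v\le C\bar H$. The $H$-derivative of such a density has $L^1$ norm over a period at most $2\int\psi e^{-H\psi}/Z=-2(\log Z)'$. Since $1/\varepsilon\le\sqrt n$, integration gives
$$\int_0^{\bar H}\big(\|\partial_Hu\|_1+\|\partial_Hv\|_1+\|\partial_Hq\|_1\big)\,dH=O(\log n). \tag{10}$$

At step $k$ these functions are taken at $H=H_k$ and, unless an argument is shown, at $y_k$. We write $\delta_kf=f(y_k+\Delta_k)-f(y_k)$.

**Lemma 4.** *At a good step with $H_k\le\bar H$,*
$$\mathbb E_k\delta_kU=\tau_ku\,\big[-(1+o(1))\nu_kt_k+O(\varepsilon)q\big]. \tag{11}$$
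*If $f'=uA$ with $A\in C^1$, then for some $\xi_1,\xi_2$ between $y_k$ and $y_k+\Delta_k$,*
$$\delta_kf=A(y_k)\,\delta_kU+\tfrac12\Delta_k^2\,u(\xi_1)A'(\xi_2). \tag{12}$$
*On this segment, $u$ and $v$ vary by a factor of at most $e^{\varepsilon}$, and $q$ by a factor of at most $e$.*

From now until the end of this section, let $\bar H=C_1\Lambda$, where $C_1$ is fixed in Lemma 6. Let $k_2$ be the first index with $H_k>\bar H$, or $K$ if that comes earlier. The remaining effective variance at time $j$ is the deterministic number
$$\Gamma_j=\sum_{k=j}^{k_2-1}\tau_kD(H_k).$$

**Lemma 5.** *Suppose that $|t_0|\ge n^{3/4}$, and let $N$ satisfy $\log n=o(\sqrt N)$ and $\sqrt N=o(L)$. Let $\iota\le k_2$ be a stopping time with $\Gamma_\iota\le2N$.*

*(a) $\mathbb P(|t_\iota|\le L/2,\ |x_{k_2}-x_\iota|\ge L/4)\to0$.*

*(b) If $\iota$ is deterministic and $\Gamma_\iota/N\to1$, then $\mathbb P(|t_\iota|\le L/2,\ |t_{k_2}|\le r')\to0$ for every $r'=o(\sqrt N)$.*

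*Proof.* We may assume $k_2\ge1$. We set the step sizes with index $k_2$ equal to those with index $k_2-1$, which does not affect $x_{k_2}$.

Condition on a history at time $\iota$ with $|t_\iota|\le L/2$. The moment estimates below are uniform in this history. Let $\iota'$ be the first $k\ge\iota$ such that $k=k_2$, or $|t_k|>L$, or step $k$ is not good. Sums run over $\iota\le k<\iota'$. By (6) and (11), these steps satisfy
$$|\mathbb E_k\delta_kU|\le\frac CL\,\tau_kuq. \tag{13}$$

*Step 1: Telescoping.* Define $\chi_1,\chi_2$ by $\chi_1(0)=\chi_2(0)=0$ and
$$\chi_1'=2u(Q-V),\qquad \chi_2'=2u(U-V).$$
The functions $Q-V$ and $U-V$ are odd, periodic and bounded by one. Hence $\chi_1$ and $\chi_2$ are periodic and bounded by two.

For $f\in\{U,\chi_1,\chi_2\}$, the sum $\sum\delta_kf$ telescopes apart from two errors. The first comes from the changes of $H_k$. It is $O(\log n)$ by (10) and the monotonicity of $H_k$. The second comes from the terms $J_k$. Since $|f'|\le C\bar H$ and $\beta_k\ge\gamma/(\sigma^2\bar H)\ge n^{-3}$, it is $O(\varepsilon\log n)$ by (8). Therefore, on every path,
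$$\sum\delta_kU=x_{\iota'}-x_\iota+O(\log n),\qquad \sum\delta_k\chi_i=O(\log n)\quad(i=1,2). \tag{14}$$

*Step 2: The drift is negligible.* Lemma 4 and (13) give
$$\mathbb E_k\delta_k\chi_1\ge\tau_k\big[(\kappa-C/L)uq-CD\big].$$
Summing and using (14), we obtain $\mathbb E\sum\tau_kuq\le CN$. By (13) again,
$$\mathbb E\sum|\mathbb E_k\delta_kU|\le CN/L=o(\sqrt N). \tag{15}$$

*Step 3: The variance is nearly deterministic.* In the same way,
$$\mathbb E_k\delta_k\chi_2=\tau_k\big[(1+o(1))u^2-(1+o(1))D+O(1/L)uq\big]. \tag{16}$$
Summing gives $\mathbb E\sum\tau_ku^2\le CN$. We also have $\mathbb E_k(\delta_kU)^2=(1+o(1))\tau_ku^2$ and $|\delta_k\chi_2|\le2|\delta_kU|$. Thus $\sum(\delta_k\chi_2-\mathbb E_k\delta_k\chi_2)$ has $L^2$ norm $O(\sqrt N)$. Together with (14) and (16), this yields
$$\mathbb E\Big|\sum\tau_k(u^2-D)\Big|=o(N). \tag{17}$$

*Step 4: Conclusion.* Put $\mathcal M=\sum(\delta_kU-\mathbb E_k\delta_kU)$. Then $\mathbb E\mathcal M^2\le CN$, and (14) and (15) give
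$$\mathbb E|x_{\iota'}-x_\iota-\mathcal M|=o(\sqrt N). \tag{18}$$
Hence $|x_{\iota'}-x_\iota|\ge L/4$ has probability $o(1)$. Outside this event and $\mathcal E^c$, Lemma 2 forces $\iota'=k_2$. Averaging over histories proves (a).

For (b), extend $\mathcal M$ to $\mathcal M^+$ by adding $\pm\sqrt{\tau_kD(H_k)}$, with independent fair signs, for $\iota'\le k<k_2$. Since $|\delta_kU|\le|\Delta_k|+2$, the increments of $\mathcal M^+$ are bounded by a constant. By (15) and (17), their conditional variances sum to $(1+o(1))N$ in probability.

The martingale central limit theorem states that a martingale array is asymptotically standard normal if its increments vanish uniformly and its total conditional variance tends to one in probability (Hall and Heyde 1980, Corollary 3.1 and the remarks following it). It applies to $\mathcal M^+/\sqrt N$ along every sequence of histories. For each fixed $\delta>0$, we therefore have $\mathbb P(|t_\iota+\mathcal M^+|\le\delta\sqrt N)\le\delta+o(1)$, uniformly in the history. When $\iota'=k_2$ we have $\mathcal M^+=\mathcal M$, so (18) proves (b). ∎

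### 4.3. Freezing and the Lower Bound

**Lemma 6.** *Suppose that $|t_0|\ge n^{3/4}$, that $0\le r\le L$, and that $C_1$ is large enough. On $\mathcal E$, if $|t_K|\le r$, then $|t_{k_2}|\le r+2$.*

*Proof of Theorem 1.* Choose $N$ with $\max(r,\log n)=o(\sqrt N)$ and $\sqrt N=o(L)$. By Lemma 6, it suffices to show that $\mathbb P(|t_{k_2}|\le r+2)\to0$.

If $\Gamma_0<N$, put $k_1=0$. Otherwise let $k_1$ be the last index with $\Gamma_{k_1}\ge N$. Since $\tau_kD\le C$, we then have $\Gamma_{k_1}\le N+C$.

Let $\iota$ be the first $k\in[k_1,k_2]$ with $|t_k|\le L/2$, or $k_2$ if there is none. There are three cases.

- If there is no such $k$, then $|t_{k_2}|>L/2>r+2$.
- If the first such $k$ exceeds $k_1$, then $|t_\iota|\ge L/2-C$. By Lemma 5(a), this occurs together with $|t_{k_2}|\le r+2$ with probability $o(1)$.
- If $|t_{k_1}|\le L/2$, then $k_1>0$ because $|t_0|\ge n^{3/4}$. Hence $\Gamma_{k_1}/N\to1$, and Lemma 5(b), applied at time $k_1$, gives the same conclusion. ∎

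## 5. Conclusion

Under Poisson demand, the barriers between inventory levels near the optimum are about $\sqrt n$ times the profit differences between adjacent levels. A step size small enough to detect those differences is too small to cross the barriers quickly. We have shown that no schedule satisfying Assumption 2 avoids this conflict from a distant start, and we have nearly determined the resulting trade-off under exact pricing.

The lower bounds do not cover averaged iterates, direct comparison of profits, adaptive or nonmonotone step sizes, or steps above the caps. A global guarantee with polynomial dependence on the market size would need a change of this kind.

## References

Azizian W, Iutzeler F, Malick J, Mertikopoulos P (2025) The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398.

Bensoussan A, Lions JL, Papanicolaou G (1978) *Asymptotic Analysis for Periodic Structures* (North-Holland).

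Borkar VS (1997) Stochastic approximation with two time scales. *Systems Control Lett.* 29:291–294.

Federgruen A, Heching A (1999) Combined pricing and inventory control under uncertainty. *Oper. Res.* 47:454–475.

Ha J (2026) Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.

Hajek B (1988) Cooling schedules for optimal annealing. *Math. Oper. Res.* 13:311–329.

Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application* (Academic Press).

Koh YW, Nishimori H (2022) Quantum and classical annealing in a continuous space with multiple local minima. arXiv:2203.11417.

Konda VR, Tsitsiklis JN (2004) Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.* 14:796–819.

Lamouri DR, Baudry D, Gast N (2026) The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

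Lifson S, Jackson JL (1962) On the self-diffusion of ions in a polyelectrolyte solution. *J. Chem. Phys.* 36:2410–2414.

Lu Y, Simchi-Levi D (2013) On the unimodality of the profit function of the pricing newsvendor. *Production Oper. Management* 22:615–625.

Ozgul G, Herman D, Kim JL, Sureshbabu SH, Chakrabarti S (2026) Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.

Sarkar D, Aggarwal V (2026) Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414.

Schulte B, Sachs AL (2020) The price-setting newsvendor with Poisson demand. *Eur. J. Oper. Res.* 283:125–137.

Shinomoto S, Kabashima Y (1991) Finite time scaling of energy in simulated annealing. *J. Phys. A* 24:L141–L144.

Stella L, Santoro GE, Tosatti E (2005) Optimization by quantum annealing: Lessons from simple cases. arXiv:cond-mat/0502129.

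Zheng Y, Li Z, Jiang P, Peng Y (2024) Dual-agent deep reinforcement learning for dynamic pricing and replenishment. arXiv:2410.21109.

## Appendix A. Proof of Theoretical Results

### Proof of Lemma 1

In the stated range, $\lambda=m(1+O(\ell/\sqrt n))$ and $M=M^\circ+O(\ell/\sqrt n)$. The number
$$\xi=(x-\lambda)/\sqrt\lambda=z-\zeta/\sqrt m+O(\ell/\sqrt n)$$
is bounded. The Berry–Esseen theorem and Stirling's formula give $P=\Phi(\xi)+O(n^{-1/2})$ and $\pi=\varphi(\xi)/\sqrt\lambda+O(1/n)$. Since $\mathbb E(x-d)^+=(x-\lambda)P+\lambda\pi$, we obtain
$$S=x-\sqrt m\,\big(z\Phi(z)+\varphi(z)\big)+O(\ell+|\zeta|),\qquad M\pi=\gamma+O\big((\ell+|\zeta|)/n\big).$$
In particular, $b+S/n=M^\circ\Phi(z)+O(\ell/\sqrt n)$, which proves (2). Substituting these estimates and $\lambda=x-z\sqrt m+\zeta$ into (1) proves (3), with
$$x^c=m+\tfrac12\sqrt m\,\big(z+z\Phi(z)+\varphi(z)\big)-n\gamma/4 .$$
For large $C$, (2) is positive at $\zeta=-C\ell$ and negative at $\zeta=C\ell$. The last claim follows because $F_\lambda$ is strictly decreasing. ∎

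### Proof of Proposition 1

Write
$$F=\frac{m^2-(\lambda-m)^2}{n}-(h+c)\,\mathbb E(x-d)^+-(p+b-c)\,\mathbb E(d-x)^+ .$$
If $x=m+O(\sqrt n)$, then $F(p^\circ,x)\ge m^2/n-O(\sqrt n)$. Conversely, consider any point with $F\ge m^2/n-O(\sqrt n)$. It has $p>c$, since otherwise $F\le0$. The display then gives $\lambda-m=O(n^{3/4})$ and $\mathbb E|x-d|=O(\sqrt n)$, so the point is interior.

If this point is a local maximum, then $F_\lambda=0$ and $-M\pi\le F_x\le0$. Since $\pi=O(n^{-1/2})$, identity (1) gives $2m-\lambda-S=O(\sqrt n)$. Hence $x=m+O(\sqrt n)$.

Let $\bar F(x)=F(p^\star(x),x)$. For noninteger $x=m+O(\sqrt n)$, Lemma 1 and the envelope theorem give
$$\bar F'(x)=\gamma s(x)-2(x-x^c)/n+O(1/n).$$
Integrating from an integer $i$ nearest to $x^c$, we find
$$\bar F(x)=\bar F(i)-\frac\gamma2\{x\}(1-\{x\})-\frac{(x-x^c)^2}{n}+O\Big(\frac{1+|x-x^c|}{n}\Big). \tag{A.1}$$
Thus every optimal inventory is $x^c+O(1)$. One of them is an integer, because $F(p,\cdot)$ is linear between integers. At an integer within $n\gamma/4-C$ of $x^*$, the left derivative of $\bar F$ is positive and the right derivative is negative. The best price is unique, so this gives a strict local maximum of $F$.

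Finally, consider a maximizer of $F$ over $\{|x-x^*|\ge r\}$. Its value is at least $m^2/n-O(\sqrt n)$, and either $|x-x^*|=r$ or it is a local maximum of $F$. In both cases $x=m+O(\sqrt n)$, and (A.1) gives the stated gap. ∎

### Proof of Lemma 2

In case (i), $w/n^{1/4}\to\infty$ and $w=o(\sqrt n)$. Also $|\zeta_{i+1}-\zeta_i|\le Cn^{1/6}\le w$ at every step.

Suppose that $|t_i|\le4n^{3/4}$ and $\zeta_i\ge w$. By (2) and monotonicity, $F_\lambda\le-\kappa w/\sqrt n$, where $\kappa$ does not depend on $C_0$. At such a step the projection can only lower $\lambda$, and the inventory moves by at most $C\beta_i\le Ca_i/\sqrt n$.

If $\zeta_i\ge w$ for $j'\le i<k$, where $j\le j'\le k$, put $\Sigma=\sum_{i=j'}^{k-1}a_i$. Then (7) gives
$$\zeta_k\le\zeta_{j'}-\frac{\kappa w}{\sqrt n}\Sigma+C\sqrt{n\Lambda a_0\Sigma}\le\zeta_{j'}-\frac{\kappa w}{2\sqrt n}\Sigma+\frac{Cn^{3/2}\Lambda a_0}{w}.$$
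Since $n^{3/2}\Lambda a_0\le w^2/C_0^2$, the last term is at most $w$ when $C_0$ is large.

Take $j'$ minimal. If $j'>j$, then $\zeta_{j'}\le2w$, so $\zeta_k\le3w$. If $j'=j$, then $\zeta_j\le Cn$, and the same conclusion holds once $\Sigma\ge T:=Cn^{3/2}/w$. The bound $\zeta_k\ge-3w$ is symmetric, and $T=o(n^{5/4})$.

The last claim is immediate in case (ii). In case (i), consider the steps since the last time that $|t_i|\ge n^{3/4}$. They move the inventory by at least $n^{3/4}/2-C$. Over these steps, $\sum a_i\ge\sqrt n\sum\beta_i\ge\kappa n^{5/4}\ge T$. ∎

### Proof of Lemma 3

At a good step the projections are inactive, and $\ell+|\zeta_k|=O(w+|t_k|/\sqrt n)$. By Lemma 1, $F_x=O(w/\sqrt n+|t_k|/n)$.

In case (i), $\zeta_{k+1}-\zeta_k=a_k\hat G_k-\beta_k\hat h_k$. The recursion for $y_k$ therefore holds with $J_k=(\rho_{k+1}-\rho_k)\zeta_{k+1}$, and
$$|J_k|\le\frac{4w}{\sqrt n}\Big(\log\frac{a_k}{a_{k+1}}+\log\frac{\beta_k}{\beta_{k+1}}\Big).$$
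Since $a_0,\beta_0\le1$ and $a_j\ge\beta_j$, summing proves (8).

The mean of $\Delta_k/\beta_k$ is $F_\lambda+F_x-\rho_kF_x$, so (3) gives the first part of (9). The first term of (5) has $L^2$ norm $px/\sqrt\lambda=\sigma(1+O(n^{-1/2}+|t_k|/n))$. The other terms of (5), and $\hat h$, have $L^2$ norm $O(1)$. This gives the second part.

In case (ii), $J_k=0$ and $F_\lambda=0$, so (3) again gives the mean. The second moment follows from $\mathbb E\hat h^2=M^2P(1-P)+F_x^2$ and the estimates of $M$ and $P$ in the proof of Lemma 1.

Finally, $|\Delta_k|\le C\beta_kn^{2/3}$ in case (i) and $|\Delta_k|\le C\beta_k$ in case (ii). In both cases $|\Delta_k|\le C$ and $H_k|\Delta_k|\le C/\sqrt n$. The remaining claims follow from $\rho_k\le n^{-1/2}$ and the definition of $\varepsilon$. ∎

### Proof of Lemma 4

We drop the index $k$. The functions $s^2$ and $\|\cdot\|$ are $1$-Lipschitz and $H|\Delta|\le\varepsilon$, which proves the last claim. Identity (12) is the mean value theorem applied to
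$$\delta f-A(y)\,\delta U=\int_y^{y+\Delta}u(\xi)\int_y^\xi A'(\xi')\,d\xi'\,d\xi .$$

Let $\xi$ lie between $y$ and $y+\Delta$. If $H\|y\|>2\varepsilon$, then $x$ and $\xi$ lie strictly between the same two consecutive integers. In that case $H|s(\xi)-s(x)|\le2\varepsilon$. Otherwise $\omega(y)\ge e^{-2}H/(2\varepsilon)$, and we use $|s(\xi)-s(x)|\le1$. In both cases,
$$H|s(\xi)-s(x)|\le C\varepsilon q(y).$$
Now $u(\xi)=u(y)\exp(-2H\int_y^\xi s)$ and $H^2|\Delta|\le\varepsilon$. Expanding the exponential and integrating, we get
$$\delta U=u(y)\big[\Delta-Hs(x)\Delta^2+O(\varepsilon)q(y)\Delta^2\big].$$
Since $\beta\gamma=\tau H$, (9) gives
$$\mathbb E_k[\Delta-Hs(x)\Delta^2]=\tau\big[-\nu t+O(\varepsilon)+O(\nu|t|/\sqrt n)\big].$$
Because $q\ge1/2$, this proves (11). ∎

### Proof of Lemma 6

Suppose that $|t_K|\le r$ and $t_{k_2}<-r-2$. Put $i=x^*-\lceil r\rceil-1$, so that $x_{k_2}<i$ and $x_K\ge i+1$. Every step from $k_2$ onward moves the inventory by $o(1)$. Hence there are $k_2\le j<j'<K$ such that
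$$x_k\in[i+\tfrac18,\ i+\tfrac38]\ \text{ for }j\le k\le j',\qquad x_{j'}-x_j\ge\tfrac15 .$$
We have $\beta_{j'}\ge e^{-\Lambda}$. Otherwise all later steps would move the inventory by only $O(1/n)$ in total.

These steps are good by Lemma 2, and (9) gives $\mathbb E_k\Delta_k\le-\gamma\beta_k/10$. Put $\Sigma=\sum_{k=j}^{j'-1}\beta_k$. By (6), (7) and (8),
$$\frac15\le-\frac{\gamma\Sigma}{10}+C\sigma\sqrt{\Lambda\beta_j\Sigma}+o(1)\le\frac{C\Lambda}{H_j}+o(1)\le\frac C{C_1}+o(1).$$
The constant $C$ does not depend on $C_1$, so this is impossible for large $C_1$. The case $t_{k_2}>r+2$ is symmetric, with a downward crossing of an interval $[i+\frac58,i+\frac78]$. ∎

### Proof of Theorem 2

In case (ii), choose the step size so that $H=\frac12\log K$. In both cases the steps are constant, so $J_k=0$. Put $\bar H=1+H$, $R=\nu^{-1/2}$ and $\mu=1+\varepsilon R$. The orders of magnitude are as follows.

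| | $H$ | $R$ | $\mu$ | $\tau$ |
|---|---|---|---|---|
| Case (i), $\theta=1/4$ | $1$ | $n^{1/4}$ | $\sqrt{\log n}$ | $n^{-2}$ |
| Case (ii) | $\Lambda$ | $L$ | $1$ | $1/(nH^2)$ |

Write $X=(y-x^*)/R$. For constants $C_2,C_3$ chosen below, put $B=e^{C_3\mu}$ and
$$A(y)=\sinh X+\frac BR\big(V(y)-y\big)-C_2\varepsilon\big(Q(y)-y\big)\cosh X,\qquad W(y)=R+\int_{x^*}^yuA .$$
We have $R\to\infty$, $B/R\to0$ and $\varepsilon\to0$, so $A=\sinh X+o(1)\cosh X$. Integration by parts with $|U(y)-y|\le1$ then gives $W=(1+o(1))R\cosh X$, uniformly in $y$. Moreover,
$$A'\le\Big(\frac2R+C_2\varepsilon\Big)\cosh X+\frac BR(v-1)-C_2\varepsilon q\cosh X .$$

At a good step, treating $|X|<1$ and $|X|\ge1$ separately shows that
$$-(1+o(1))\nu t_kA(y_k)\le\frac{C-\kappa|X|}{R}\cosh X .$$
The factor $\cosh X$ changes by a factor $1+o(1)$ along a step. Lemma 4 therefore gives
$$\frac{\mathbb E_k\delta_kW}{\tau u}\le\Big(\frac{C-\kappa|X|}R+CC_2\varepsilon+(C-\kappa C_2)\varepsilon q\Big)\cosh X+\frac BR(Cv-\kappa).$$
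Choose $C_2$ so that $C-\kappa C_2\le0$. Next use $\sup_X(C\mu+1-\kappa|X|)\cosh X\le e^{O(\mu)}$ to choose $C_3$ so that the right side is at most $(CBv-\cosh X)/R$. Since $uv=D$ and $u\ge\kappa D/\bar H$, every good step satisfies
$$\mathbb E_kW(y_{k+1})\le(1-\eta)W(y_k)+C\eta\bar HBR,\qquad \eta=\frac{\kappa\tau D}{\bar HR^2}. \tag{A.2}$$
In case (i), $\eta\asymp n^{-5/2}$. In case (ii), $D\ge K^{-1/8}$ and $H\le\sqrt n$ give $\eta\ge\kappa K^{-1/8}n^{-5/2}$. In both cases $\eta K\ge\kappa n$.

Let $j=\lceil T/a_0\rceil$ in case (i) and $j=0$ in case (ii). Then $j\le K/2$, and the first $j$ steps move the inventory by $o(n^{3/4})$. Hence $W(y_j)\le2Re^{3n^{3/4}/R}$. Let $j'$ be the first step from $j$ onward that is not good. By (A.2),
$$\mathbb E\,W(y_{\min(j',K)})\le2Re^{3n^{3/4}/R}+CK\bar HBR .$$
On $\mathcal E\cap\{j'\le K\}$, Lemma 2 forces $|t_{j'}|>4n^{3/4}$, so $W(y_{j'})\ge\kappa Re^{4n^{3/4}/R}$. We have $n^{3/4}/R\ge\kappa\sqrt n$ and $\log(K\bar HB)=o(\sqrt n)$. Markov's inequality therefore gives $\mathbb P(j'\le K)\to0$.

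Iterating (A.2) also gives $\mathbb E[W(y_K)1_{\{j'>K\}}]\le C\bar HBR$. Since $\bar HB\to\infty$, with high probability $\cosh X\le(\bar HB)^2$ at time $K$. This means that $|t_K|\le CR(\mu+\log\bar H)$, which is the claim in both cases. ∎

### Proof of Corollary 1

Choose $K=n^{O(1)}$ with $\sum_{k\ge K}a_k^2\le n^{-4}$, and put $r=n^\theta/\log^2n$. Then $r=o(L)$, and the proof of Theorem 1 gives $\mathbb P(|t_{k_2}|\le r+2)\to0$. Since $\beta_K\le n^{-5/2}$, we have $H_k>\bar H$ for all $k\ge k_2$.

After time $K$ the demands are not truncated, and the two martingales in (7) have total variance $O(n^{-3})$. By Doob's inequality, with high probability (7) holds for all $j<j'<\infty$ once $1/n$ is added to its right sides. On this event, $|\zeta_{k+1}-\zeta_k|\le1$ for $k\ge K$.

The proofs of Lemmas 2 and 6 then apply at every later time. The lower bound on $\beta_{j'}$ in Lemma 6 served only to control $\sum|J_k|$. Here $\rho_k$ is decreasing, so that sum is at most $4w/\sqrt n=o(1)$. Thus, with high probability, $|t_k|>r$ for all $k\ge K$. ∎
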